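# A SHARP EXISTENCE THRESHOLD FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel vector variational inequalities whose lower level solution set need not be convex. Suppose that the lower level is unconstrained and is given by the gradients of $m$ smooth strongly convex functions with condition number at most $\kappa$, and that the upper level operator is continuous. We prove that a solution exists if, at each feasible point, any $m$ directions that improve all upper level criteria satisfy
$$\|d_1+\dots+d_m\|\ge \frac{\kappa-1}{\kappa+1}\,\big(\|d_1\|+\dots+\|d_m\|\big).$$
Conversely, every proper open convex cone that violates this inequality is, up to rotation, the cone of improving directions at each point of an unsolvable problem of this class. The existence theorem extends to strongly monotone operators satisfying an angle condition and, with more restrictive constants, to polyhedral and obstacle constraints. In the unconstrained case, when the improving directions lie in sufficiently narrow circular cones with a Lipschitz axis, we approximate solutions by a one level equation.

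**Keywords.** Bilevel vector variational inequalities; Nonconvex solution sets; Condition number; KKM lemma; Tikhonov regularization.

## 1. INTRODUCTION

Vector variational inequalities were introduced by Giannessi [8] and have become a standard model of equilibrium under several criteria. Their solutions are rarely unique, even for strongly monotone operators, since different weightings of the criteria give different solutions [13]. A bilevel vector variational inequality chooses among these solutions by a second vector inequality, posed on the solution set $\mathbb S$ of the first.

Chadli, Ansari and Al-Homidan [4] studied bilevel vector equilibrium problems by Tikhonov regularization and an auxiliary principle. Ju, Zhu and Akram [11] investigated the well-posedness of bilevel vector variational inequalities. The work closest to ours is that of Chadli and Mohapatra [5], who proved existence and convergence theorems in Banach spaces. Their bilevel existence theorems assume explicit cone pseudomonotonicity at the lower level. This forces every point of $\mathbb S$ to solve all the scalarized problems at once, and so makes $\mathbb S$ convex (see Remark 2.2). Their convergence theorem has a hypothesis under which the interior of the ordering cone is a half-space.

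When the lower level criteria conflict, $\mathbb S$ is in general not convex. This is no obstacle to existence if the upper level minimizes a continuous function over a compact $\mathbb S$; for such models, see [3, 15, 16]. Equilibrium theorems formulated with tangent and normal cones are also available on nonconvex sets [2]. The bilevel inequality, however, tests a candidate against every point of $\mathbb S$. We know of no existence theorem for it that allows $\mathbb S$ to be nonconvex, and the simplest strongly monotone scalar upper level can then be unsolvable.

We ask whether conflict at the upper level can compensate for conflict at the lower level, and how much is needed. The more the upper level criteria disagree, the narrower is the cone $D(x)$ of directions that improve all of them at $x$. Let $a_m(D)$ be the best constant in the reverse triangle inequality for $m$ vectors of a cone $D$. For an unconstrained lower level with $m$ smooth strongly convex criteria of condition number at most $\kappa$, and a continuous upper level operator, we show that
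$$a_m(D(x))\ge\frac{\kappa-1}{\kappa+1}\quad\text{for all }x\in\mathbb S \tag{1.1}$$
guarantees a solution. No monotonicity is required at the upper level. We also show that (1.1) is the exact condition, cone by cone: no other shape of $D(x)$ guarantees a solution. In finite dimensions this remains true if the upper level criteria are required to be strongly convex too. For example, with two lower level criteria and two orthogonal upper level criteria in the plane, solvability is guaranteed exactly when $\kappa\le 3+2\sqrt2$.

Our results do not contain those of [5]. We work in Hilbert spaces with finitely many strongly monotone lower level operators, a case in which the pseudomonotonicity assumption of [5] reduces $\mathbb S$ to one point.

Section 2 states the problem and collects preliminary facts. Section 3 proves the existence results, including those with constraints. Section 4 proves the converse. Section 5 gives a one level approximation that remains valid when the lower level criteria conflict.

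## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $X$ be a real Hilbert space, let $K\subset X$ be nonempty, closed and convex, and let $C=\mathbb R^m_+$. Let $F_i:X\to X$ be operators and $\varphi_i:X\to\mathbb R$ be convex Lipschitz functions, $i=1,\dots,m$. We write $\varphi=(\varphi_i)_i$ and $\langle F(x),d\rangle=(\langle F_i(x),d\rangle)_i$. The lower level solution set is
$$\mathbb S=\{x\in K:\ \langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\notin-\operatorname{int}(C)\ \text{ for all }y\in K\}. \tag{2.1}$$
Let $W$ be a Banach space ordered by a closed convex cone $P\ne W$ with nonempty interior, and let $G:K\to\mathcal L(X,W)$. The bilevel problem is to find $\bar x\in\mathbb S$ such that
$$\langle G(\bar x),y-\bar x\rangle\notin-\operatorname{int}(P)\quad\text{for all }y\in\mathbb S. \tag{2.2}$$
We denote its solution set by $\mathbb B$. The *cone of improving directions* at $x$ is
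$$D(x)=\{d\in X:\ \langle G(x),d\rangle\in-\operatorname{int}(P)\}.$$
It is an open convex cone, possibly empty, which does not contain $0$. A point $x\in\mathbb S$ belongs to $\mathbb B$ if and only if $x+D(x)$ does not meet $\mathbb S$.

We assume throughout the following two conditions.

**(H1)** Each $F_i$ is continuous and strongly monotone with modulus $\mu>0$, and there is $c\in(0,1]$ such that
$$\langle F_i(x)-F_i(y),x-y\rangle\ge c\,\|F_i(x)-F_i(y)\|\,\|x-y\|\quad\text{for all }x,y\in X. \tag{2.3}$$
We put $q=\sqrt{1-c^2}$.

**(H2)** For each $y\in\mathbb S$, the set $\{x\in\mathbb S: y-x\in D(x)\}$ is open in $\mathbb S$.

**Remark 2.1.** Condition (H2) holds if $G$ is continuous, or if each map $x\mapsto\langle G(x),y-x\rangle$ is $P$-upper semicontinuous, as in [5]. The angle condition (2.3) is known as $\delta$-monotonicity [12]. It holds with $c=\mu/L$ if the $F_i$ are $L$-Lipschitz. If moreover the $F_i$ are gradients, then [14, Theorem 2.1.12]
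$$\langle F_i(x)-F_i(y),x-y\rangle\ge\frac{\|F_i(x)-F_i(y)\|^2+\mu L\|x-y\|^2}{\mu+L}.$$
Hence, with the condition number $\kappa=L/\mu$, one can take
$$c=\frac{2\sqrt\kappa}{\kappa+1},\qquad q=\frac{\kappa-1}{\kappa+1}. \tag{2.4}$$

Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Delta$, put $F_\lambda=\sum_i\lambda_iF_i$ and $\varphi_\lambda=\sum_i\lambda_i\varphi_i$. By the triangle inequality, $F_\lambda$ satisfies (H1) with the same constants. The next lemma is standard; compare [13].

**Lemma 2.1.** *For each $\lambda\in\Delta$, there is a unique $x_\lambda\in K$ such that*
$$\langle F_\lambda(x_\lambda),y-x_\lambda\rangle+\varphi_\lambda(y)-\varphi_\lambda(x_\lambda)\ge0\quad\text{for all }y\in K. \tag{2.5}$$
*The map $\lambda\mapsto x_\lambda$ is continuous, and its range is $\mathbb S$. In particular, $\mathbb S$ is compact.*

*Proof.* Existence and uniqueness are classical for continuous strongly monotone operators. Test the inequalities for $x_\lambda$ and $x_\nu$ against each other and add them. If $L_\varphi$ is a Lipschitz constant of the $\varphi_i$, we obtain
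$$\mu\|x_\lambda-x_\nu\|\le\|\lambda-\nu\|_1\big(\max_i\|F_i(x_\lambda)\|+L_\varphi\big),$$
which proves continuity. Clearly $x_\lambda\in\mathbb S$. Conversely, if $x\in\mathbb S$, the convex set
$$\{\langle F(x),y-x\rangle+\varphi(y)-\varphi(x):y\in K\}+C$$
does not meet $-\operatorname{int}(C)$. A separating functional gives $\lambda\in\Delta$ with $x=x_\lambda$. $\square$

**Remark 2.2.** (1) Put $h(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$. Explicit $C$-pseudomonotonicity, assumed in [5, Theorems 3.3–3.5], means that $h(x,y)\notin-\operatorname{int}(C)$ implies $h(y,x)\in-C$. By Minty's lemma, each $x\in\mathbb S$ then solves (2.5) for every $\lambda$. Thus $\mathbb S$ is convex, and under (H1) it is a single point.

(2) If $\mathbb S$ is not convex, take $a\in\operatorname{conv}(\mathbb S)\setminus\mathbb S$, $W=\mathbb R$, $P=\mathbb R_+$ and $G(x)=x-a$. A solution of (2.2) would satisfy $\langle\bar x-a,a-\bar x\rangle\ge0$, which is impossible. Hence some restriction on the upper level is unavoidable.

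**Definition 2.1.** For an open convex cone $D\subset X$ with $0\notin D$, we set
$$a_m(D)=\inf\left\{\frac{\|d_1+\dots+d_m\|}{\|d_1\|+\dots+\|d_m\|}:\ d_1,\dots,d_m\in D\right\},\qquad a_m(\emptyset)=1.$$

Equivalently, $a_m(D)$ is the infimum of $\operatorname{dist}(0,\operatorname{conv}\{u_1,\dots,u_m\})$ over unit vectors $u_j\in D$. It is invariant under orthogonal operators, and it does not increase when $m$ or $D$ increases.

**Lemma 2.2.** *Let $u_1,\dots,u_m$ be unit vectors of $D$. Let $v=\sum_jt_ju_j$, with $t\in\Delta$, be the point of least norm in their convex hull, and let $\sigma=\|v\|$. Then:*

(i) *$v\in D$, $\sigma>0$, and $\langle u_j,v\rangle\ge\sigma^2$, with equality if $t_j>0$;*

(ii) *$\|u_j-v\|^2\le1-\sigma^2$ for all $j$;*

(iii) *if $\sigma<1$, then $a_m(D)<\sigma$.*

*Proof.* Part (i) follows from the convexity of $D$ and the characterization of the projection. Part (ii) follows from (i). For (iii), take $s\in(0,1)$ so small that $u_j-sv\in D$ for all $j$. The vectors $t_j(u_j-sv)$ with $t_j>0$ have sum $(1-s)v$. By (i),
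$$a_m(D)^2\le\frac{(1-s)^2\sigma^2}{1-\sigma^2+(1-s)^2\sigma^2}<\sigma^2.\qquad\square$$

## 3. EXISTENCE RESULTS FOR BILEVEL VECTOR VARIATIONAL INEQUALITIES

We apply Ky Fan's lemma on the simplex of weights, where convexity is available. The following notion allows us to treat $K$ and $\varphi$ together.

**Definition 3.1.** A vector $v$ is *exchangeable* for $(x,y)\in K\times K$ if, for some $s>0$,
$$x+sv\in K,\qquad y-sv\in K,\qquad \varphi(x)+\varphi(y)-\varphi(x+sv)-\varphi(y-sv)\in C.$$

By convexity, these relations then hold for all smaller $s>0$.

**Theorem 3.1.** *Suppose that, whenever $x\in\mathbb S$ and $y_1,\dots,y_m\in\mathbb S\cap(x+D(x))$, there is a vector $v$ which is exchangeable for every pair $(x,y_j)$ and satisfies*
$$\|u_j-v\|<c\quad\text{for all }j,\qquad\text{where }u_j=\frac{y_j-x}{\|y_j-x\|}.$$
*Then $\mathbb B$ is nonempty and compact.*

*Proof.* For $\nu\in\Delta$, let
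$$\mathbb T(\nu)=\{\lambda\in\Delta:\ x_\nu-x_\lambda\notin D(x_\lambda)\}.$$
This set is compact by (H2) and Lemma 2.1. We verify that the family $\{\mathbb T(\nu)\}_{\nu\in\Delta}$ has the KKM property.

Suppose that a convex combination $\lambda=\sum_jt_j\nu_j$ belongs to none of the sets $\mathbb T(\nu_j)$. Since $\Delta$ has dimension $m-1$, Carathéodory's theorem allows us to assume that there are $m$ terms, with repetitions permitted. Put $x=x_\lambda$ and $y_j=x_{\nu_j}$. Then $y_j\in x+D(x)$, so the hypothesis provides a vector $v$. For small $s>0$, inequality (2.5) gives
$$s\langle F_\lambda(x),v\rangle+\varphi_\lambda(x+sv)-\varphi_\lambda(x)\ge0,$$
$$-s\langle F_{\nu_j}(y_j),v\rangle+\varphi_{\nu_j}(y_j-sv)-\varphi_{\nu_j}(y_j)\ge0.$$
Multiply the second inequality by $t_j$, sum over $j$, and add the first. We have $F_\lambda=\sum_jt_jF_{\nu_j}$ and $\varphi_\lambda=\sum_jt_j\varphi_{\nu_j}$. By exchangeability, the terms containing $\varphi$ have a nonpositive sum. Therefore
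$$\sum_jt_j\langle b_j,v\rangle\le0,\qquad\text{where }b_j=F_{\nu_j}(y_j)-F_{\nu_j}(x).$$
On the other hand, $b_j\neq0$ by strong monotonicity, and (2.3) gives
$$\langle b_j,v\rangle\ge\|b_j\|\,\big(c-\|u_j-v\|\big)>0.$$
This is a contradiction.

By Ky Fan's lemma [6], the compact set $\bigcap_\nu\mathbb T(\nu)$ is nonempty. Its image under $\lambda\mapsto x_\lambda$ is $\mathbb B$. $\square$

**Theorem 3.2.** *Suppose that $\varphi=0$ and that $K=X$ or, more generally, $\mathbb S\subset\operatorname{int}(K)$. If*
$$a_m(D(x))\ge q\quad\text{for all }x\in\mathbb S, \tag{3.1}$$
*then $\mathbb B$ is nonempty and compact.*

*Proof.* Every vector is exchangeable for every pair of points of $\mathbb S$. Given unit vectors $u_1,\dots,u_m\in D(x)$, take $v$ and $\sigma$ from Lemma 2.2. Either $\sigma=1$ or $\sigma>a_m(D(x))$, so in both cases $\sigma>q$. Hence $\|u_j-v\|^2<1-q^2=c^2$, and Theorem 3.1 applies. $\square$

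For unconstrained gradient problems, the geometric fact behind the KKM property above is the inequality of Zamani, Glineur and Hendrickx [17, Theorem 4.1]. It locates the minimizer of a sum of smooth strongly convex functions relative to the minimizers of the summands.

**Corollary 3.1.** *Let $K=X$ and $\varphi=0$.*

(i) *Suppose that, at each $x\in\mathbb S$, any two improving directions make an angle of at most $\delta$. If $q^2\le(1+(m-1)\cos\delta)/m$, then $\mathbb B\ne\emptyset$.*

(ii) *Let $X=W=\mathbb R^n$ and $P=\mathbb R^n_+$. Suppose that the matrix $G(x)$ has nonzero, mutually orthogonal rows for each $x\in\mathbb S$. If $q\le1/\sqrt{\min\{m,n\}}$, then $\mathbb B\neq\emptyset$.*

(iii) *For every continuous $g:X\to X$, there is $\bar x\in\mathbb S$ such that*
$$\langle g(\bar x),y-\bar x\rangle\ge-q\,\|g(\bar x)\|\,\|y-\bar x\|\quad\text{for all }y\in\mathbb S. \tag{3.2}$$

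*Proof.* (i) As in the proof of Jung's theorem, for unit vectors $u_j\in D(x)$ and $t\in\Delta$ we have
$$\Big\|\sum_jt_ju_j\Big\|^2\ge\cos\delta+(1-\cos\delta)\sum_jt_j^2\ge\frac{1+(m-1)\cos\delta}m.$$

(ii) The cone $D(x)$ is an orthogonal image of the open orthant. Vectors of the orthant satisfy both
$$\Big\|\sum_j d_j\Big\|^2\ge\sum_j\|d_j\|^2\ge\frac1m\Big(\sum_j\|d_j\|\Big)^2\quad\text{and}\quad\sqrt n\,\Big\|\sum_j d_j\Big\|\ge\sum_j\|d_j\|_1\ge\sum_j\|d_j\|.$$

(iii) Take $W=\mathbb R\times X$, $P=\{(t,z):t\ge\|z\|\}$ and $\langle G(x),d\rangle=(\langle g(x),d\rangle,\ q\|g(x)\|d)$. Then
$$D(x)=\{d:\ \langle g(x),d\rangle<-q\|g(x)\|\|d\|\}.$$
Summing the defining inequality over $d_1,\dots,d_m$ shows that $a_m(D(x))\ge q$.

In each case the conclusion follows from Theorem 3.2. $\square$

Part (iii) is a version of the Hartman–Stampacchia theorem [9] on the possibly nonconvex set $\mathbb S$. The relative error $q$ does not depend on the dimension or on the number of criteria.

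**Example 3.1.** In $X=K=\mathbb R^2$, let $\varphi=0$, and let $F_1,F_2$ be the gradients of $\frac12((x_1-1)^2+4x_2^2)$ and $\frac12(4x_1^2+(x_2-1)^2)$. Then
$$\mathbb S=\left\{\left(\frac{1-t}{1+3t},\frac t{4-3t}\right):t\in[0,1]\right\}.$$
This arc joins $(1,0)$ to $(0,1)$ and meets the diagonal only at $(\frac15,\frac15)$. By Remark 2.2, the scalar upper level $G(x)=x-(\frac12,\frac12)$ has no solution. However, $\kappa=4$ and $q=3/5<1/\sqrt2$. Hence every continuous upper level with two nonzero orthogonal criteria has a solution.

We next allow active constraints and nonsmooth terms. Let $\gamma(x)=2\sqrt{1-a_2(D(x))^2}$. By the parallelogram law, this is the diameter of the set of unit vectors of $D(x)$.

**Theorem 3.3.** *The set $\mathbb B$ is nonempty and compact in each of the following cases.*

(i) *$K$ is a finite intersection of closed half-spaces, each $\varphi_i$ is a maximum of finitely many continuous affine functions, and $(1+H)\gamma(x)<c$ on $\mathbb S$. Here $H$ is the constant in (3.3) below, which depends only on $K$ and $\varphi$.*

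(ii) *$X=L^2(\Omega)$ for a finite measure space $\Omega$, $K=\{x:\chi_1\le x\le\chi_2\text{ a.e.}\}$, $\varphi_i(x)=\int_\Omega\phi_i(x(\omega))\,d\omega$ with $\phi_i:\mathbb R\to\mathbb R$ convex and Lipschitz, and $\sqrt{m-1}\,\gamma(x)<c$ on $\mathbb S$.*

*Proof.* Let $x,y_j,u_j$ be as in Theorem 3.1. We construct the required vector $v$.

(i) Write $K=\{z:\langle\alpha_k,z\rangle\le\beta_k\text{ for all }k\}$ and $\varphi_i=\max_l(\langle\alpha_{il},\cdot\rangle+\beta_{il})$. Let $A$ be the finite set of unit vectors parallel to a nonzero vector of the form $\alpha_k$ or $\alpha_{il}-\alpha_{il'}$. Thus $A=-A$. Hoffman's error bound [10], applied in the span of $A$, gives $H\ge0$ such that, for all $I\subset A$ and $u\in X$,
$$\operatorname{dist}\big(u,\{v:\langle\alpha,v\rangle\le0\text{ for all }\alpha\in I\}\big)\le H\max_{\alpha\in I}\langle\alpha,u\rangle_+, \tag{3.3}$$
where an empty maximum is $0$.

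Take $I=\{\alpha\in A:\langle\alpha,u_j\rangle\le0\text{ for some }j\}$. Then $\langle\alpha,u_1\rangle\le\gamma(x)$ for $\alpha\in I$. Hence there is $v$ with $\|v-u_1\|\le H\gamma(x)$ such that
$$\langle\alpha,u_j\rangle\le0\ \Longrightarrow\ \langle\alpha,v\rangle\le0\qquad\text{for all }\alpha\in A\text{ and all }j. \tag{3.4}$$
In particular, $\|u_j-v\|\le(1+H)\gamma(x)<c$.

By (3.4), $\langle\alpha_k,v\rangle\le0$ for the constraints active at $x$, and $\langle\alpha_k,v\rangle\ge0$ for those active at $y_j$. So $x+sv$ and $y_j-sv$ lie in $K$ for small $s>0$. For small $s$ we also have
$$\varphi_i(x+sv)+\varphi_i(y_j-sv)-\varphi_i(x)-\varphi_i(y_j)=s\langle\alpha_{il}-\alpha_{il'},v\rangle,$$
for some $l$ active at $x$ and some $l'$ active at $y_j$. Monotonicity of $\partial\varphi_i$ gives $\langle\alpha_{il}-\alpha_{il'},u_j\rangle\le0$. By (3.4), the right side is nonpositive. Thus $v$ is exchangeable.

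(ii) Let $v(\omega)$ be the point of $[\min_ju_j(\omega),\max_ju_j(\omega)]$ nearest to $0$. Then $|u_j-v|\le\max_k|u_j-u_k|$ pointwise, so $\|u_j-v\|^2\le(m-1)\gamma(x)^2<c^2$.

Moreover, $v(\omega)$ lies between $0$ and $u_j(\omega)$ for every $j$. For $s=\min_j\|y_j-x\|$, the functions $x+sv$ and $y_j-sv$ therefore lie pointwise between $x$ and $y_j$, and their sum is $x+y_j$. Hence they belong to $K$, and the convexity of $\phi_i$ shows that $v$ is exchangeable. $\square$

We do not claim that the constants in Theorem 3.3 are optimal. Remark 4.2 shows that the dependence on $K$ in (i) cannot be removed.

## 4. SHARPNESS OF THE EXISTENCE CONDITION

We now show that every cone which violates (3.1) leads to an unsolvable problem. We shall use the following extension theorem.

**Lemma 4.1** ([1, Theorem 1.3]). *Let $E\subset X$, $f:E\to\mathbb R$ and $\Gamma:E\to X$. Suppose that, for some $M>0$,*
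$$f(y)-f(x)-\langle\Gamma(x),y-x\rangle\ge\frac1{2M}\|\Gamma(x)-\Gamma(y)\|^2\quad\text{for all }x,y\in E.$$
*Then $f$ extends to a convex function on $X$ whose gradient is Lipschitz and equals $\Gamma$ on $E$.*

**Theorem 4.1.** *Let $m\ge2$ and $\kappa>1$, and let $c,q$ be given by (2.4). Let $D_0\subset X$ be an open convex cone with $0\notin D_0$ and $a_m(D_0)<q$. Then there are $(1-q)$-strongly convex functions $f_1,\dots,f_m$ with $(1+q)$-Lipschitz gradients, and a norm continuous family $(R(x))_{x\in X}$ of rotations, such that the following hold for $K=X$, $\varphi=0$ and $F_i=\nabla f_i$.*

(a) *For every $x\in\mathbb S$, the set $x+R(x)D_0$ meets $\mathbb S$.*

(b) *If $\dim X<\infty$, there are finitely many strongly convex functions $g_1,\dots,g_J$ with Lipschitz gradients such that, for $G=(\nabla g_1,\dots,\nabla g_J)$ and $P=\mathbb R^J_+$, we have $D(x)\subset R(x)D_0$ for all $x\in\mathbb S$, and $\mathbb B=\emptyset$.*

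Note that $(1+q)/(1-q)=\kappa$.

*Proof.* We proceed in four steps.

**Step 1: a configuration in $D_0$.** Choose unit vectors $u_1,\dots,u_m\in D_0$ for which the number $\sigma$ of Lemma 2.2 is less than $q$. By discarding the vectors of weight zero and repeating others, we may assume that all $t_j>0$. Put $e=v/\sigma\in D_0$. By Lemma 2.2(i),
$$u_j=\sigma e+\sqrt{1-\sigma^2}\,w_j,\qquad\|w_j\|=1,\qquad w_j\perp e,\qquad\sum_jt_jw_j=0.$$
Let $Y$ be the span of the $w_j$. For a unit vector $w\in Y$, define the unit vector
$$p(w)=qe+cw.$$
It makes the angle $\theta=\arccos q\in(0,\pi/2)$ with $e$. Since $\sigma<q$, the vector $p(w_j)$ is a positive combination of $u_j$ and $e$. Hence $p(w_j)\in D_0$.

Let $E$ be the set of unit vectors in the convex cone generated by the $p(w_j)$. It is a compact subset of $D_0$. It contains $e$, because $\sum_jt_jp(w_j)=qe$. With $U$ the closed unit ball of $X$, choose $\eta>0$ such that
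$$Q:=E+\frac\eta c\,U\subset D_0.$$

**Step 2: the lower level.** Since all $t_j>0$, the set $\operatorname{conv}\{w_j\}$ is a neighborhood of $0$ in $Y$. Choose $\rho>0$ such that $\rho\operatorname{conv}\{w_j\}$ contains the closed ball of radius $c$ in $Y$. Let $\Lambda$ be the closed circular cone with axis $e$ and half-angle $\theta/2$, and set
$$f_j(x)=\frac{1-q}2\|x\|^2+q\operatorname{dist}(x,\Lambda)^2-\rho\langle w_j,x\rangle.$$
Denoting metric projections by $\Pi$, we have
$$\nabla f_j(x)=(1-q)x+2q(x-\Pi_\Lambda x)-\rho w_j.$$
The function $\operatorname{dist}(\cdot,\Lambda)^2$ is convex and $I-\Pi_\Lambda$ is nonexpansive. Thus $f_j$ has the stated constants.

The vector $p(w)+e$ lies in $\Lambda$. It is orthogonal to $p(w)-e$, which lies in the polar cone of $\Lambda$. Hence $\Pi_\Lambda p(w)=\frac12(p(w)+e)$, and
$$\nabla f_j(s\,p(w))=scw-\rho w_j\quad\text{for all }s\ge0.$$
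By Lemma 2.1,
$$\mathbb S=\{s\,p(w):\ s\ge0,\ w\in Y,\ \|w\|=1,\ scw\in\rho\operatorname{conv}\{w_j\}\}. \tag{4.1}$$
In particular, $p(w)\in\mathbb S$ for every unit vector $w\in Y$.

**Step 3: the rotations.** For a unit vector $w\in Y$ and an angle $\psi$, let $R_{w,\psi}$ be the rotation that fixes the orthogonal complement of $\{e,w\}$ and satisfies
$$R_{w,\psi}e=\cos\psi\,e-\sin\psi\,w,\qquad R_{w,\psi}w=\sin\psi\,e+\cos\psi\,w.$$
We claim that, for $0\le\psi\le\theta$, there is a unit vector $w'\in Y$ with
$$p(w')\in R_{w,\psi}E\quad\text{and}\quad\langle w',w\rangle\le0. \tag{4.2}$$
Indeed, choose $j$ with $\langle w_j,w\rangle\le0$. Then
$$\langle R_{w,\psi}p(w_j),e\rangle=q\cos\psi+c\langle w_j,w\rangle\sin\psi\le q\le\cos\psi=\langle R_{w,\psi}e,e\rangle.$$
Both $R_{w,\psi}p(w_j)$ and $R_{w,\psi}e$ have a nonpositive component along $w$. The normalized segment joining them lies in $R_{w,\psi}E\subset Y\oplus\mathbb Re$. It contains a vector whose component along $e$ equals $q$, and this vector is the required $p(w')$.

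For $r\ge0$, write
$$p(-w)-r\,p(w)=(1-r)qe-(1+r)cw=\tau(r)\,R_{w,\beta(r)}e,$$
with $\tau(r)\ge c$ and $\beta(r)\in(0,\pi)$. The function $\beta$ is continuous, does not depend on $w$, and satisfies $\beta(0)=\theta$. Define
$$\psi(s)=\theta s/\eta\quad(0\le s\le\eta),\qquad\psi(s)=\beta(s-\eta)\quad(s\ge\eta).$$
For $x\in X$, write $\Pi_Yx=scw$ with $s\ge0$ and $w\in Y$ a unit vector, and put $R(x)=R_{w,\psi(s)}$. Since $\psi$ is continuous and $\psi(0)=0$, the map $R$ is well defined and norm continuous.

Now let $x=s\,p(w)\in\mathbb S$. We choose a point $y(x)\in\mathbb S$ as follows.

- If $s\le\eta$, let $y(x)=p(w')$, with $w'$ given by (4.2) for the angle $\psi(s)$. Then $R(x)^{-1}(y(x)-x)\in E+\eta U\subset Q$.
- If $s>\eta$, let $y(x)=p(-w)$. Then $y(x)-x=\tau(s-\eta)R(x)e-\eta\,p(w)$. Since $\tau\ge c$, we have $R(x)^{-1}(y(x)-x)\in\tau(s-\eta)Q$.

In both cases, the vector $d(x)=y(x)-x$ satisfies
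$$d(x)\in(0,\infty)\,R(x)Q,\qquad\text{and}\quad y(x)=p(w')\ \text{ with }\langle w',w\rangle\le0. \tag{4.3}$$
This proves (a).

**Step 4: a strongly convex upper level.** Let $\dim X<\infty$, so that $Q$ is compact. Fix $x_0\in\mathbb S$ and a unit vector $u_0\notin R(x_0)D_0$. We construct a strongly convex function $g$ with Lipschitz gradient such that
$$\langle\nabla g(x_0),u_0\rangle>0\qquad\text{and}\qquad\langle\nabla g(x),d(x)\rangle<0\quad\text{for all }x\in\mathbb S. \tag{4.4}$$

By separation, there is a vector which defines a negative functional on $R(x_0)D_0$ and has a nonnegative inner product with $u_0$. Adding a small multiple of $u_0$, we obtain $\xi$ with $\langle\xi,u_0\rangle>0$ and $\max_{z\in Q}\langle\xi,R(x_0)z\rangle<0$. For $b\ge0$, put
$$h(x)=\langle\xi,x\rangle+\frac12\|x-x_0\|^2+\frac b2\langle x-x_0,e\rangle^2.$$
If $x_0=0$, take $b=0$. Otherwise $\langle x_0,e\rangle=q\|x_0\|>0$, and we take $b$ so large that, for all unit vectors $w'\in Y$,
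$$\langle\nabla h(0),p(w')\rangle\le\|\xi-x_0\|-bq^2\|x_0\|\le-1. \tag{4.5}$$

Since $\nabla h(x_0)=\xi$, the continuity of $R$ and (4.3) give $\langle\nabla h(x),d(x)\rangle<0$ for $x\in\mathbb S$ near $x_0$. If $x_0\ne0$, then (4.5) and $d(x)=p(w')-x$ give the same inequality for $x\in\mathbb S$ near $0$. Hence there is $r_0>0$ such that
$$\langle\nabla h(x),d(x)\rangle<0\quad\text{if }x\in\mathbb S\text{ and }\min\{\|x\|,\|x-x_0\|\}<r_0. \tag{4.6}$$

To handle the remaining points, we add a field normal to $\mathbb S$. Consider the linear map
$$n(x)=\frac qc\,\Pi_Yx-\frac cq\langle x,e\rangle e.$$
It satisfies $n(s\,p(w))=s(qw-ce)$, so
$$\langle n(s\,p(w)),s'p(w')\rangle=ss'qc\,(\langle w,w'\rangle-1).$$
By (4.1) and (4.3), for all $x,y\in\mathbb S$,
$$\langle n(x),y-x\rangle\le0,\qquad\langle n(x),d(x)\rangle\le-qc\|x\|. \tag{4.7}$$
Put $V(x)=T\|x-x_0\|\,n(x)$ with $T>0$. Both $\nabla h$ and $d$ are bounded on $\mathbb S$. By (4.6) and (4.7), for large $T$ we have
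$$\langle\nabla h(x)+V(x),d(x)\rangle<0\quad\text{for all }x\in\mathbb S.$$

Let $h_0=h-\frac14\|\cdot\|^2$ and $\Gamma=\nabla h_0+V$. The map $\Gamma$ is Lipschitz on $\mathbb S$, with some constant $L_0>0$. Since $h_0$ is $\frac12$-strongly convex, (4.7) gives, for $x,y\in\mathbb S$,
$$h_0(y)-h_0(x)-\langle\Gamma(x),y-x\rangle\ge\frac14\|y-x\|^2\ge\frac1{4L_0^2}\|\Gamma(x)-\Gamma(y)\|^2.$$
Lemma 4.1 provides a convex function $g_0$ with Lipschitz gradient such that $\nabla g_0=\Gamma$ on $\mathbb S$. Then $g=g_0+\frac14\|\cdot\|^2$ is strongly convex, and $\nabla g=\nabla h+V$ on $\mathbb S$. Since $V(x_0)=0$, the function $g$ satisfies (4.4).

Finally, the set
$$\{(x,u):\ x\in\mathbb S,\ \|u\|=1,\ u\notin R(x)D_0\}$$
is compact. It is covered by the open sets $\{(x,u):\langle\nabla g(x),u\rangle>0\}$ associated with the functions just constructed. Let $g_1,\dots,g_J$ correspond to a finite subcover. Then $D(x)\subset R(x)D_0$ for all $x\in\mathbb S$. By (4.4), $y(x)-x\in D(x)$ for all $x\in\mathbb S$. Hence $\mathbb B=\emptyset$. $\square$

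**Corollary 4.1.** *Let $m\ge2$ and $\kappa\ge1$, and let $D_0\subset X$ be a nonempty open convex cone with $0\notin D_0$. Consider all problems (2.2) such that:*

- *$K=X$ and $\varphi=0$;*
- *$F_1,\dots,F_m$ are gradients of smooth strongly convex functions with condition number at most $\kappa$;*
- *$G$ is continuous, and each $D(x)$, $x\in\mathbb S$, is contained in an orthogonal image of $D_0$.*

*All these problems are solvable if and only if*
$$a_m(D_0)\ge\frac{\kappa-1}{\kappa+1}.$$
*If $\dim X<\infty$, the equivalence remains true when $G$ is required to consist of the gradients of finitely many smooth strongly convex functions.*

*Proof.* Sufficiency follows from Theorem 3.2 and (2.4). For necessity, apply Theorem 4.1(a) with $W=X$, $P=-\operatorname{cl}(D_0)$ and $G(x)=R(x)^{-1}$, so that $D(x)=R(x)D_0$. The last assertion follows from Theorem 4.1(b). $\square$

**Remark 4.1.** For $m\ge2$, the constants of Corollary 3.1 are optimal in the following cases.

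1. Part (i) is optimal for $0<\delta\le\pi/2$ and $X=\mathbb R^m$. Take for $D_0$ the interior of the cone generated by $m$ unit vectors with mutual angles $\delta$.
2. Part (ii) is optimal for $n\ge2$. Take $D_0=-\operatorname{int}(\mathbb R^n_+)$ and $G(x)=R(x)^{-1}$. With $k=\min\{m,n\}$, the exact threshold is $\kappa=(\sqrt k+1)/(\sqrt k-1)$.
3. In part (iii), $q$ cannot be replaced by any $q'\in[0,q)$ if $\dim X\ge2$. For a unit vector $z$, take $D_0=\{d:\langle z,d\rangle<-q'\|d\|\}$, for which $a_m(D_0)=q'$, and $g(x)=R(x)z$.

**Remark 4.2.** Let $m\ge2$. Theorem 4.1 also explains three restrictions in our existence results.

(1) If $\dim X\ge2$, every nonempty open cone has $a_m<1$. Hence no shape guarantees solvability when $\kappa$ is unrestricted.

(2) If $D(x)\ne\emptyset$ and $G(x)$ is not injective, then $a_m(D(x))=0$. So, for $q>0$, condition (3.1) requires at least $\dim X$ upper level criteria wherever $D(x)\neq\emptyset$. By Corollary 4.1, no condition on the shape of $D(x)$ can avoid this.

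(3) No shape guarantees solvability for all constraint sets, even when $\kappa=1$. Let $X=\mathbb R^2$ and $m=2$, let $D_0$ be any nonempty open convex cone with $0\notin D_0$, and apply Theorem 4.1 with some $q\in(a_2(D_0),1)$. Then
$$\mathbb S=\{s\,p(\pm w_1):0\le s\le\rho/c\}.$$
Now let $K$ be the cone generated by $p(w_1)$ and $p(-w_1)$, and replace $F_1,F_2$ by the operators $x\mapsto x\mp(\rho/c^2)w_1$. Since $\Pi_K(\pm tw_1)=tc\,p(\pm w_1)$ for $t\ge0$, the set $\mathbb S$ is unchanged. The bilevel problem therefore remains unsolvable.

## 5. APPROXIMATION BY A ONE LEVEL PROBLEM

In this section, $K=X$ and $\varphi=0$. The regularization in [5] replaces (2.2) by the vector variational inequality for $F+\varepsilon G$. When the lower level criteria conflict, this need not select anything.

**Example 5.1.** Let $X=\mathbb R$, $F(x)=(x,x-1)$, $G(x)=(x,x)$ and $C=P=\mathbb R^2_+$. Then $\mathbb S=[0,1]$ and $\mathbb B=\{0\}$. The regularized problem has the solution set $[0,1/(1+\varepsilon)]$. Thus every point of $\mathbb S$ is a limit of regularized solutions.

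The remedy is to choose the weights before regularizing. Let $N(x)$ be the point of least norm in $\operatorname{conv}\{F_1(x),\dots,F_m(x)\}$. For gradients, $-N(x)$ is the steepest descent direction of Fliege and Svaiter [7]. Given $g:X\to X$ and $\varepsilon>0$, we consider the equation
$$N(x)+\varepsilon g(x)=0. \tag{5.1}$$
A related balance between the two levels occurs in the Pareto navigation method of Ye and Liu [16], which seeks local minima of a scalar criterion. Here (5.1) yields a global inequality on $\mathbb S$.

**Theorem 5.1.** *Let $g:X\to X$ be Lipschitz with constant $\ell>0$, and suppose that*
$$D(x)\subset\{d:\ \langle g(x),d\rangle<-q\|g(x)\|\|d\|\}\quad\text{for all }x\in\mathbb S. \tag{5.2}$$
*For $0<\varepsilon<\mu/\ell$, equation (5.1) has a solution. Every solution $z_\varepsilon$ satisfies*
$$\operatorname{dist}(z_\varepsilon,\mathbb S)\le\frac{\varepsilon}{\mu-\varepsilon\ell}\max_{x\in\mathbb S}\|g(x)\| \tag{5.3}$$
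*and*
$$\langle g(z_\varepsilon),y-z_\varepsilon\rangle\ge-q\|g(z_\varepsilon)\|\|y-z_\varepsilon\|\quad\text{for all }y\in\mathbb S. \tag{5.4}$$
*If $\varepsilon_k\to0$, then $(z_{\varepsilon_k})$ has a strongly convergent subsequence, and all its cluster points belong to $\mathbb B$.*

*Proof.* The operator $F_\lambda+\varepsilon g$ is continuous and strongly monotone with modulus $\mu-\varepsilon\ell$. As in Lemma 2.1, it has a unique zero $z(\lambda)$, which depends continuously on $\lambda$. Apply the Hartman–Stampacchia theorem [9] on $\Delta$ to the continuous map
$$\lambda\mapsto\big(\langle F_i(z(\lambda)),F_\lambda(z(\lambda))\rangle\big)_{i=1}^m.$$
We obtain $\lambda\in\Delta$ such that
$$\langle F_\nu(z(\lambda))-F_\lambda(z(\lambda)),F_\lambda(z(\lambda))\rangle\ge0\quad\text{for all }\nu\in\Delta.$$
This means that $F_\lambda(z(\lambda))=N(z(\lambda))$. Hence $z(\lambda)$ solves (5.1).

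Conversely, any solution $z$ of (5.1) equals $z(\lambda)$ for some $\lambda$. Since $F_\lambda(x_\lambda)=0$, strong monotonicity gives $(\mu-\varepsilon\ell)\|z-x_\lambda\|\le\varepsilon\|g(x_\lambda)\|$. This proves (5.3).

To prove (5.4), let $y=x_\nu\ne z$, and put
$$u=\frac{y-z}{\|y-z\|},\qquad b=F_\nu(y)-F_\nu(z)=-F_\nu(z)\ne0,\qquad\hat b=\frac b{\|b\|}.$$
We have $\langle F_\nu(z),N(z)\rangle\ge\|N(z)\|^2\ge0$, so (5.1) gives $\langle\hat b,g(z)\rangle\ge0$. By (2.3), $\langle\hat b,u\rangle\ge c$, and therefore $\|u-c\hat b\|^2\le1-c^2=q^2$. It follows that
$$\langle g(z),u\rangle=c\langle g(z),\hat b\rangle+\langle g(z),u-c\hat b\rangle\ge-q\|g(z)\|.$$

Since $\mathbb S$ is compact, (5.3) gives strongly convergent subsequences and shows that every cluster point $\bar x$ lies in $\mathbb S$. Passing to the limit in (5.4), we obtain (3.2). By (5.2), $\bar x\in\mathbb B$. $\square$

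In Example 5.1 we have $q=0$ and may take $g(x)=x$. Equation (5.1) then has the unique solution $0$ for every $\varepsilon>0$.
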